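\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\setp}{\mathcal{P}}
\newcommand{\setc}{\mathcal{C}}
\newcommand{\setm}{\mathcal{M}}
\newcommand{\sete}{\mathcal{E}}
\newcommand{\setu}{\mathcal{U}}

\title{Following Bounded or Uniformly Regular Paths in 3D:\\
A Short Proof of Local Exponential Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A guiding vector field steers a robot towards a curve given as the
intersection of two surfaces. Yao and Cao stated that, under certain
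regularity assumptions, the path-following error decays exponentially near
such a curve, whether it is bounded or unbounded. We obtain the decay, with an
explicit rate, from two cross-product identities in place of their eigenvalue
analysis. For bounded paths this proves their theorem in full under their
standing assumptions, and shows that its additional separation hypothesis is
redundant. For unbounded paths their statement is false, as we show by a smooth
example with polynomial decay. It becomes true, by the same short argument,
when the lower bound on the cross product of the two gradients is imposed
within a fixed distance of the path and not only on the path. Under the other
hypotheses, this condition is also necessary for the full stated conclusion.
In the bounded case and in the corrected unbounded case we also obtain local
input-to-state stability.
\end{abstract}

\section{Introduction}\label{sec:intro}

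In vector-field-based path following, a robot is given a reference velocity at
every point of its workspace. One component of this velocity reduces the error
with respect to a desired path, and the other carries the robot along the path.
Such fields are constructed in \cite{goncalves} for implicitly defined curves
in $\R^n$. The planar case is studied in \cite{kapitanyuk}, where it is shown
that, under regularity assumptions, each integral curve approaches the path or
the set of zeros of the field. Local exponential attractivity of a planar path
is noted in \cite[Remark~1]{kapitanyuk}.

In 3D there are two error functions, and their contributions to the field may
partly cancel. The main result of Yao and Cao \cite{yaocao} is that the error
nevertheless decays exponentially near the path. It is stated in their
Theorem~1 for bounded paths and in their Theorem~2 for unbounded
paths.\footnote{All statements and numbers quoted from \cite{yaocao} refer to
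its arXiv version.} They write the derivative of a Lyapunov function $V$ as a
quadratic form and estimate its smallest eigenvalue. This is done by continuity
of eigenvalues in the first case, and through the determinant and the trace in
the second. Among later works, \cite{singfree} obtains global exponential
convergence for a particular field built from a parametrization of the path.
The recent result \cite[Proposition~1]{vangool} uses equal gains and takes as
hypotheses that the solution exists for all time and that the smallest singular
value of the error Jacobian is bounded below along it. In the setting of
\cite{yaocao}, both properties have to be proved.

In this paper we keep the function $V$ of \cite{yaocao} and separate the two
errors by cross products. Crossing $\nabla V$ with the gradient of one error
function eliminates that error and leaves the other one, multiplied by its gain
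and by the tangential term of the field. This is Cramer's rule. It gives an
inequality $\norm{\nabla V}^2\ge 2\lambda V$ at once wherever the gradients are
bounded and their cross product is bounded away from zero, a property that we
call \emph{uniform regularity}. The step from such an inequality to exponential
decay is classical \cite{polyak}, and its role in input-to-state stability
(ISS) is also known \cite{sontag,cui}.

Under the standing assumptions of \cite{yaocao}, recalled in
Section~\ref{sec:problem}, the comparison with that paper is as follows.
\begin{enumerate}
\item[1)] \emph{The theorem for bounded paths is proved in full, with one
hypothesis fewer} (Theorem~\ref{thm:bounded}). The proof needs no matrices,
no eigenvalues and no construction of auxiliary invariant sets.
\item[2)] \emph{The theorem for unbounded paths cannot be proved as stated,
because it is false} (Proposition~\ref{prop:counter}). We replace it by a
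statement that covers every instance in which its two conclusions hold
(Theorem~\ref{thm:unbounded}). This needs neither a second Lyapunov argument
nor a separate lemma on the extensibility of solutions.
\item[3)] \emph{Asymptotic convergence survives under the original
hypotheses.} If the tangential term is bounded along a trajectory, then the
trajectory approaches the path or the singular set
(Proposition~\ref{prop:dichotomy}). Here the mean value theorem replaces the
measure-theoretic argument of \cite[Proposition~2]{yaocao}.
\end{enumerate}

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:analysis}
contains the convergence results and the counterexample.
Section~\ref{sec:perturb} deduces local ISS from uniform regularity, and
Section~\ref{sec:conclusion} summarizes the results.

\section{Problem Formulation}\label{sec:problem}

Norms and distances are Euclidean, and $\inf\emptyset=+\infty$. Let
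$\phi_1,\phi_2:\R^3\to\R$ be of class $C^2$, and write $e_i=\phi_i$ and
$e=(e_1,e_2)$. The \emph{desired path} is the set
$\setp=\{\xi\in\R^3:e(\xi)=0\}$, assumed nonempty, and $\norm{e}$ is the
\emph{path-following error}. Given gains $k_1,k_2>0$, put
\[
n_i=\nabla\phi_i,\qquad \tau=n_1\times n_2,\qquad
V=\tfrac12(k_1e_1^2+k_2e_2^2),\qquad g=\nabla V=k_1e_1n_1+k_2e_2n_2 .
\]
The guiding vector field is $\chi=\tau-g$, and we study
\begin{equation}\label{eq:ode}
\dot\xi=\chi(\xi),\qquad t\ge0 .
\end{equation}
Solutions are always maximal, and $e(t)$ stands for $e(\xi(t))$, and likewise
for $V$ and $g$. Since $\chi$ is $C^1$, solutions are unique, and a solution
that is bounded on bounded time intervals exists for all $t\ge0$
\cite[Chapter~3]{khalil}.

Let $k_{\min}$ and $k_{\max}$ be the smaller and the larger gain, and let
$c=\sqrt{k_{\max}/k_{\min}}$. As $\tau$ is orthogonal to $g$, along every
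solution we have
\begin{equation}\label{eq:V}
\dot V=-\norm{g}^2,\qquad
k_{\min}\norm{e}^2\le 2V\le k_{\max}\norm{e}^2,\qquad\text{and hence}\qquad
\norm{e(t)}\le c\norm{e(0)} .
\end{equation}

We use the \emph{singular set} $\setc=\{\chi=0\}$, the set $\setm=\{g=0\}$, and
the neighborhoods
\[
\sete_\delta=\{\xi:\norm{e(\xi)}\le\delta\},\qquad
\setu_\kappa=\{\xi:\dist(\xi,\setp)<\kappa\}\qquad(\delta,\kappa>0).
\]
The standing assumptions of \cite{yaocao} are the following.

\begin{assum}\label{a1}
$\dist(\setp,\setc)>0$.
\end{assum}
\begin{assum}\label{a2}
$\inf\{\norm{e(\xi)}:\dist(\xi,\setp)\ge\kappa\}>0$ for each $\kappa>0$.
\end{assum}
\begin{assum}\label{a3}
$\inf\{\norm{g(\xi)}:\dist(\xi,\setm)\ge\kappa\}>0$ for each $\kappa>0$.
\end{assum}

Assumption~\ref{a1} allows $\setc$ to be empty, as it is for the helix in
\cite{yaocao}. Assumption~\ref{a2} says precisely that \emph{every
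$\setu_\kappa$ contains some $\sete_\delta$}: any $\delta$ below the infimum
will do. Assumption~\ref{a3} is not needed for exponential convergence.

\section{Analysis of the Vector Field}\label{sec:analysis}

One estimate serves for both kinds of path. We say that the path, with its
defining functions, is \emph{uniformly regular} if there are $\delta,L,m>0$
such that
\begin{equation}\label{eq:regular}
\norm{n_1}\le L,\qquad \norm{n_2}\le L,\qquad \norm{\tau}\ge m
\qquad\text{on }\sete_\delta .
\end{equation}

\begin{lem}\label{lem:main}
If \eqref{eq:regular} holds, then every solution of \eqref{eq:ode} with
$\xi(0)\in\sete_{\delta/c}$ exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:decay}
\norm{e(t)}\le c\norm{e(0)}\exp(-\lambda t),\qquad
\lambda=\frac{k_1k_2}{k_1+k_2}\,\frac{m^2}{L^2}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:V} the solution stays in $\sete_\delta$. There $\chi$ is bounded,
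so the solution exists for all $t\ge0$. Since $n_i\times n_i=0$,
\begin{equation}\label{eq:cross}
g\times n_2=k_1e_1\,\tau,\qquad n_1\times g=k_2e_2\,\tau .
\end{equation}
Taking norms gives $k_i|e_i|\,m\le L\norm{g}$ on $\sete_\delta$, and therefore
\begin{equation}\label{eq:PL}
2V\le\Big(\frac1{k_1}+\frac1{k_2}\Big)\frac{L^2}{m^2}\norm{g}^2
=\frac{\norm{g}^2}{\lambda}\qquad\text{on }\sete_\delta .
\end{equation}
Thus $\dot V\le-2\lambda V$, so $V(t)\le V(0)\exp(-2\lambda t)$, and
\eqref{eq:V} turns this into \eqref{eq:decay}.
\end{proof}

\subsection{Bounded Desired Path}

\begin{thm}\label{thm:bounded}
Let $\setp$ be bounded and let Assumptions~\ref{a1} and~\ref{a2} hold. Then,
for some $\delta>0$, the set $\sete_\delta$ is compact and contains no zero of
$\tau$. For every such $\delta$ there is $\lambda>0$ such that each solution of
\eqref{eq:ode} with $\norm{e(0)}\le\delta\sqrt{k_{\min}/k_{\max}}$ exists for
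all $t\ge0$ and satisfies $\norm{e(t)}\le c\norm{e(0)}\exp(-\lambda t)$.
\end{thm}

\begin{proof}
On the compact set $\setp$ we have $\tau=\chi\ne0$ by Assumption~\ref{a1}.
Hence the open set $\{\tau\neq0\}$ contains some $\setu_\kappa$, and
$\setu_\kappa$ contains some $\sete_\delta$ by Assumption~\ref{a2}. This
$\sete_\delta$ is closed and bounded. On any compact $\sete_\delta$ without
zeros of $\tau$, the bounds \eqref{eq:regular} hold by continuity, and
Lemma~\ref{lem:main} applies.
\end{proof}

\begin{rem}
This is \cite[Theorem~1]{yaocao}, with the same conclusions and the same range
of initial conditions. That theorem also requires $\dist(\setp,\setc')>0$,
where $\setc'=\{\tau=0\}\setminus\setm$. The proof above shows that this
condition holds automatically. No rate is specified in the statements of
\cite{yaocao}. The rate in \eqref{eq:decay} is explicit, but we do not claim
that it is optimal.
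\end{rem}

\subsection{Unbounded Desired Path}

Theorem~2 of \cite{yaocao} concerns an unbounded path that satisfies
Assumptions~\ref{a1}--\ref{a3} and the hypothesis
\begin{equation}\label{eq:H}
n_1,n_2\text{ are bounded on }\sete_\alpha\text{ for some }\alpha>0,
\qquad \inf_{\setp}\norm{\tau}>0 .
\end{equation}
It has two conclusions: $\inf_{\sete_\gamma}\norm{\tau}>0$ for some
$\gamma\in(0,\alpha]$, and the error decays exponentially from every point of
$\sete_{\gamma/c}$. The first is inferred there from the continuity of $\tau$,
which gives no uniform bound near a noncompact set. We first prove the correct
statement, and then show that the correction is needed.

\subsubsection{Exponential Convergence}

\begin{thm}\label{thm:unbounded}
Let Assumption~\ref{a2} hold, and let $\norm{n_1},\norm{n_2}\le L$ on
$\sete_\alpha$, where $\alpha,L>0$. The following are equivalent:
\begin{enumerate}
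\item[\rm(a)] $\inf_{\setu_\kappa}\norm{\tau}>0$ for some $\kappa>0$;
\item[\rm(b)] $\inf_{\sete_\gamma}\norm{\tau}>0$ for some
$\gamma\in(0,\alpha]$.
\end{enumerate}
For every $\gamma$ as in {\rm(b)}, each solution of \eqref{eq:ode} with
$\norm{e(0)}\le\gamma\sqrt{k_{\min}/k_{\max}}$ exists for all $t\ge0$ and
satisfies \eqref{eq:decay} with $m=\inf_{\sete_\gamma}\norm{\tau}$.
\end{thm}

\begin{proof}
Assumption~\ref{a2} gives (a)$\Rightarrow$(b), and the last assertion is
Lemma~\ref{lem:main}. For (b)$\Rightarrow$(a), follow a line segment that
starts on $\setp$. Until $\norm{e}$ first reaches $\gamma$, it grows by at most
$\sqrt2L$ per unit length. Hence $\setu_{\gamma/(2L)}\subset\sete_\gamma$.
\end{proof}

\begin{rem}
Condition (b) is the first conclusion of \cite[Theorem~2]{yaocao}, so (a) is
the weakest hypothesis whose addition makes that statement true. It follows
from \eqref{eq:H} if $\tau$ is uniformly continuous on some $\setu_\kappa$. For
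the helix $\phi_1=x-\cos z$, $\phi_2=y-\sin z$ of \cite{yaocao}, one may take
$L=m=\sqrt2$ for every $\delta$, so \eqref{eq:decay} holds from every initial
point with $\lambda=k_1k_2/(k_1+k_2)$.
\end{rem}

\subsubsection{A Counterexample}

We start from the degenerate function $y^3$ and make it regular along the path
by changing it only in a layer whose width tends to zero.

\begin{prop}\label{prop:counter}
There are $C^\infty$ functions $\phi_1,\phi_2$ with the following properties
for all gains $k_1,k_2>0$. The path $\setp$ is a straight line, and
Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:H} hold. Yet every $\sete_\gamma$
contains a solution along which $\norm{\tau}\to0$ and $t^{3/4}\norm{e(t)}$
tends to a positive limit. Thus both conclusions of
{\rm\cite[Theorem~2]{yaocao}} fail.
\end{prop}

\begin{proof}
Fix a $C^\infty$ function $b:\R\to[0,1]$ with $b(0)=1$ and $b(s)=0$ for
$|s|\ge1$. For $\xi=(x,y,z)$ put
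\[
\phi_1=x,\qquad \phi_2=y^3+y\,b(s),\qquad\text{where } s=y\exp z .
\]

\emph{The hypotheses.} Since $|\phi_2|\ge|y|^3$, the path is the $z$-axis and
Assumption~\ref{a2} holds. We have $n_1=(1,0,0)$, $n_2=(0,u,v)$ and
$\tau=(0,-v,u)$, where
\[
u=3y^2+b(s)+sb'(s),\qquad v=y\,sb'(s).
\]
The functions $b(s)$ and $sb'(s)$ are bounded, $y$ is bounded on each
$\sete_\alpha$, and $\tau=(0,0,1)$ on $\setp$. This gives \eqref{eq:H}. Next,
$yu-v=y(3y^2+b(s))$, so $(1+y^2)\norm{n_2}^2\ge9y^6$ by the Cauchy--Schwarz
inequality. As $n_1$ is orthogonal to $n_2$,
\[
\norm{g}^2\ge k_1^2x^2+\frac{9k_2^2\,y^{12}}{1+y^2}.
\]
The right-hand side is strictly increasing in $|x|$ and in $|y|$. Hence
$\setm=\setp$ and Assumption~\ref{a3} holds. Finally,
$\norm{\chi}^2=\norm{\tau}^2+\norm{g}^2$ vanishes nowhere, so $\setc=\emptyset$
and Assumption~\ref{a1} holds.

\emph{The slow solutions.} On the open set $\{s>1\}$ we have $\phi_2=y^3$ and
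$\chi=(-k_1x,\,-3k_2y^5,\,3y^2)$. Choose $0<y_0\le k_2^{-1/2}$ and
$z_0>-\ln y_0$, and define
\[
x(t)=0,\qquad y(t)=(y_0^{-4}+12k_2t)^{-1/4},\qquad
z(t)=z_0+\int_0^t3y(r)^2\,dr .
\]
This curve starts in $\{s>1\}$ and stays there, because
$\frac{d}{dt}\ln s=3y^2(1-k_2y^2)\ge0$. It therefore solves \eqref{eq:ode}.
Along it,
\[
\norm{\tau}=3y(t)^2\to0,\qquad \norm{e(t)}=(y_0^{-4}+12k_2t)^{-3/4},
\]
and it lies in $\sete_\gamma$ as soon as $y_0^3\le\gamma$.
\end{proof}

\subsubsection{Asymptotic Convergence}

Hypothesis \eqref{eq:H} still yields convergence without a rate. This rests on
the following dichotomy, whose proof is a variant of the argument behind
Barbalat's lemma; see \cite[Lemmas~1 and~2]{kapitanyuk} for the planar case.

\begin{prop}\label{prop:dichotomy}
Let Assumptions~\ref{a1} and~\ref{a3} hold. A solution of \eqref{eq:ode} along
which $\tau$ is bounded exists for all $t\ge0$, and exactly one of
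$\dist(\xi(t),\setp)$ and $\dist(\xi(t),\setc)$ tends to zero.
\end{prop}

\begin{proof}
Let $B$ bound $1+\norm{\tau}$ along the solution. Since
$\norm{g}\le1+\norm{g}^2$, we have $\norm{\dot\xi}\le B-\dot V$, and so
\begin{equation}\label{eq:increment}
\norm{\xi(t')-\xi(t)}\le B(t'-t)+V(t)-V(t')\qquad(t\le t').
\end{equation}
As $V\ge0$, the solution exists for all $t\ge0$, and the nonincreasing function
$V(t)$ has a finite limit. Fix $h>0$. By the mean value theorem, for each $t$
there is $t'\in(t,t+h)$ with $h\norm{g(t')}^2=V(t)-V(t+h)$. This tends to zero
as $t\to\infty$, so $\dist(\xi(t'),\setm)\to0$ by Assumption~\ref{a3}. Now
\eqref{eq:increment} gives $\limsup_{t\to\infty}\dist(\xi(t),\setm)\le Bh$.
Since $h$ is arbitrary, $\dist(\xi(t),\setm)\to0$.

By \eqref{eq:cross}, $g=0$ forces $e=0$ or $\tau=0$. Together with
$\norm{\chi}^2=\norm{\tau}^2+\norm{g}^2$, this shows that
$\setm=\setp\cup\setc$. For $0<2r<\dist(\setp,\setc)$, the open
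$r$-neighborhoods of $\setp$ and $\setc$ are disjoint. A tail of the trajectory
lies in their union and is connected, so it lies in just one of them. The claim
follows.
\end{proof}

\begin{rem}
If $\tau$ is bounded on $\sete_\alpha$, as it is under \eqref{eq:H}, then by
\eqref{eq:V} the proposition applies whenever $\xi(0)\in\sete_{\alpha/c}$. This
is \cite[Proposition~2]{yaocao}. If Assumption~\ref{a2} also holds, choose
$\delta\le\alpha$ with $\sete_\delta\subset\setu_r$, where $r$ is as in the
proof. Solutions starting in $\sete_{\delta/c}$ then stay away from $\setc$ and
converge to $\setp$.
\end{rem}

\section{Perturbation of the Vector Field}\label{sec:perturb}

Let $d:[0,\infty)\to\R^3$ be piecewise continuous, put
$D(t)=\sup_{[0,t]}\norm{d}$, and consider
\begin{equation}\label{eq:perturbed}
\dot\xi=\chi(\xi)+d(t).
\end{equation}
We apply Young's inequality as in \cite{yaocao}, and then integrate directly
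with the help of \eqref{eq:PL}.

\begin{thm}\label{thm:iss}
Assume \eqref{eq:regular}, and let $\lambda$ be as in \eqref{eq:decay}. If
$\norm{e(0)}<\delta/c$ and $\sup\norm{d}<\delta\sqrt{\lambda k_{\min}}$, then
the solution of \eqref{eq:perturbed} exists for all $t\ge0$ and satisfies the
local ISS estimate
\[
\norm{e(t)}\le c\norm{e(0)}\exp(-\lambda t/2)
+\frac{D(t)}{\sqrt{\lambda k_{\min}}}.
\]
\end{thm}

\begin{proof}
As long as the solution remains in $\sete_\delta$, inequality \eqref{eq:PL}
gives, except at the jumps of $d$,
\[
\dot V=-\norm{g}^2+g^\top d\le-\tfrac12\norm{g}^2+\tfrac12\norm{d}^2
\le-\lambda V+\tfrac12\norm{d}^2 .
\]
Integrating, and writing $\theta=\exp(-\lambda t)$, we obtain
\[
\norm{e(t)}^2\le\frac{2V(t)}{k_{\min}}
\le\theta\,c^2\norm{e(0)}^2+(1-\theta)\frac{D(t)^2}{\lambda k_{\min}} .
\]
The right-hand side is a convex combination of two numbers smaller than
$\delta^2$, so $\norm{e}$ never reaches $\delta$. The speed is then bounded,
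and the solution exists for all $t\ge0$. Taking square roots gives the
estimate.
\end{proof}

\begin{rem}
For a bounded path satisfying Assumptions~\ref{a1} and~\ref{a2}, condition
\eqref{eq:regular} was verified in the proof of Theorem~\ref{thm:bounded}.
Hence \cite[Theorem~3]{yaocao} follows, again without its hypothesis on
$\setc'$. Unbounded paths are covered under the hypotheses of
Theorem~\ref{thm:unbounded} together with (a).
\end{rem}

\section{Conclusion}\label{sec:conclusion}

For a uniformly regular path, the two identities \eqref{eq:cross} give local
exponential convergence and local ISS with explicit constants. Under
Assumptions~\ref{a1} and~\ref{a2} every bounded path is uniformly regular. An
unbounded path need not be, even under Assumptions~\ref{a1}--\ref{a3} and
\eqref{eq:H}. In that setting, solutions with sufficiently small initial error
still approach the path, but the error may decay only polynomially.

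\end{document}
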